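\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title[The largest radius in the interior cone condition]{On the largest
radius in the interior cone condition and the optimal threshold in a
Bonnesen type inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Bonnesen type inequality of Fusco, Gelli and Pisante concerns sets in
which every boundary point is the vertex of an interior right-angled sector
of radius $R$. We ask which set of given volume admits the largest $R$.
Among convex subsets of $\R^n$ the answer is the ball if and only if
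$n\geq3$: in the plane the regular pentagon does better than the disc. In
high dimension the ball is optimal among all closed sets. In high dimension
and in the plane we also compute the optimal threshold on the isoperimetric
deficit in that inequality.
\end{abstract}

\maketitle

\section{Introduction}

By the work of Bonnesen \cite{Bo} in the plane and of Fuglede \cite{Fu} in
every dimension, a convex set whose perimeter is almost minimal is uniformly
close to a ball. For $E\subset\R^n$ with $|E|=\omega_n$, the volume of the
closed unit ball $B_1$, the quantities being compared are
$$D(E)=\frac{P(E)}{P(B_1)}-1,\qquad
\lambda_{\mathcal H}(E)=\min_{z\in\R^n}d_{\mathcal H}(E,B_1(z)),$$
where $P$ is the perimeter and $d_{\mathcal H}$ the Hausdorff distance. The
planar convex sets of least deficit $D$ for given $\lambda_{\mathcal H}$
were found by Alvino, Ferone and Nitsch \cite{AFN}. Fusco, Gelli and Pisante
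\cite{FGP} replaced convexity with a condition on the sectors
$$S_R(x,\nu)=\{y\in\R^n:\ |y-x|\le R,\ \ \sqrt2\,(y-x)\cdot\nu\ge|y-x|\},
\qquad\nu\in\Sp .$$

\begin{defn}
A closed set $E$ satisfies the \emph{cone condition with radius $R$} if each
$x\in\partial E$ is the vertex of a sector $S_R(x,\nu)\subset E$. The sets
of volume $\omega_n$ with this property form the class $\mathcal C_R^1$, and
the convex ones among them form the class $\mathcal K_R^1$.
\end{defn}

We quote their result for $n\neq3$; for $n=3$ a logarithm appears.

\begin{thm}[\cite{FGP}]\label{thm:FGP}
Given $R>0$, there are $\delta_R>0$ and $C=C(R,n)$ such that every
$E\in\mathcal C_R^1$ with $D(E)<\delta_R$ satisfies
\begin{equation}\label{eq:FGP}
\lambda_{\mathcal H}(E)\le C\begin{cases}D(E)^{1/2}&\text{if } n=2,\\
D(E)^{1/(n-1)}&\text{if } n\ge4.\end{cases}
\end{equation}
\end{thm}

Bove, Croce and Pisante \cite{BCP} proved that, in the plane and for small
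$R$, the ratio $D/\lambda_{\mathcal H}^2$ has a minimizer in
$\mathcal K_R^1$; see \cite{BCP3} for a related problem in $\R^3$. Here we
look at the other end of the range of $R$. The unit ball belongs to
$\mathcal K_R^1$ exactly when $R\le\sqrt2$. \emph{Is any set left in the
class once the ball has dropped out?}

We show that for $n\ge3$ no convex set is left, that for large $n$ no set at
all is left, and that in the plane the regular pentagon remains (Theorem
\ref{thm:main}). The question is tied to the constant $\delta_R$, because
the obstruction to \eqref{eq:FGP} is a distant component which is as small
as the cone condition permits. In Corollary \ref{cor:delta} we find the best
$\delta_R$ for $n=2$ and for large $n$.

We have not found this question in the literature. The closest classical
result is the theorem of P\'al \cite{Pa} that the equilateral triangle has
the least area among planar convex sets of given minimal width. The cone
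condition does force a convex set to have width at least $\sqrt2R$. This
cannot give a sharp bound, since in no dimension $n\geq 2$ does the ball
minimize volume for given width. For convex sets we estimate instead two
families of chords. For general sets we use a second moment argument of the
kind introduced for the Kakeya problem by C\'ordoba \cite{Co}. It is related
to the theorems of Marstrand \cite{Ma} and Falconer \cite{Fa}, by which a
set containing a hyperplane disc in every direction has positive measure if
$n\ge3$. In our problem, however, the directions of the sectors are not
prescribed.

\section{Main Result}

It is convenient to fix the radius and let the volume vary. We call a closed
set $E$ with $0<|E|<\infty$ \emph{admissible} if it satisfies the cone
condition with radius $\sqrt2$. Such a set is bounded, because distant
boundary points carry disjoint sectors. We write $S=S_{\sqrt2}$, and
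$\Delta(c,\nu)$ for the closed $(n-1)$-dimensional unit disc with center $c$
and normal $\nu$. Then
\begin{equation}\label{eq:incl}
\Delta(x+\nu,\nu)\subset S(x,\nu)\subset B_1(x+\nu).
\end{equation}
We denote by $\sigma$ the uniform probability measure on $\Sp$, and by $h_E$
the support function of $E$.

We begin with five lemmas. In the convex case the cone condition is used
only through the first one.

\begin{lem}\label{lem:planes}
Let $E$ be convex and admissible, $y\in E$ and $w\in\Sp$. Let
$N_1,\dots,N_k$, $k\le n$, be nonzero vectors such that
$\sum\alpha_jN_j=tw$, where $t\ge0$ and the $\alpha_j\ge0$ are not all zero.
Then $\Delta(y-w,w)$ is contained in one of the half-spaces
$\{x:x\cdot N_j\le h_E(N_j)\}$.
\end{lem}

\begin{proof}
We may assume $|N_j|=1$. As $k\le n$, there is $v\neq0$ with
$v\cdot N_j\ge0$ for all $j$. The ray from $y$ in direction $v$ contains a
point $x\in\partial E$; let $S(x,\nu)\subset E$. Since
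$\sum\alpha_jN_j\cdot(\nu+w)=t(1+\nu\cdot w)\ge0$, we have
$\nu\cdot N_j\ge-w\cdot N_j$ for some $j$. Now $h_{S(0,\nu)}(N_j)$ is a
nondecreasing function of $\nu\cdot N_j$, so
$$h_E(N_j)\ge h_{S(x,\nu)}(N_j)\ge h_{S(y,-w)}(N_j).$$
We conclude by \eqref{eq:incl}.
\end{proof}

In the next three lemmas $n\ge3$, the set $E$ is convex and admissible, and
its inradius is $r=1-\eps<1$. We place the origin so that $B_r\subset E$,
and let $\rho$ be the radial function of $E$. A \emph{contact normal} is a
unit vector $e$ with $h_E(e)=r$.

\begin{lem}\label{lem:inradius}
We have $\eps<0.086$. Moreover there are contact normals $e_i$, weights
$\alpha_i>0$ with $\sum\alpha_i=1$ and $\sum\alpha_ie_i=0$, and a number
$m>0$ such that
\begin{equation}\label{eq:m}
\max_{\theta\in\Sp}\sum\alpha_i|\theta\cdot e_i|\le m,\qquad
m^2+1.45(n-1)^2\eps\le1.
\end{equation}
\end{lem}

\begin{proof}
By the maximality of $B_r$, the origin is a convex combination
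$\sum\alpha_ie_i$, with positive weights, of affinely independent contact
normals. If there were at most $n$ of them, Lemma \ref{lem:planes} with
$y=0$, $t=0$ and $w$ orthogonal to all the $e_i$ would give $r\ge1$. So the
$e_i$ are the vertices of an $n$-simplex. Let $dw$, with $d>0$ and $|w|=1$,
be a point of its boundary closest to the origin. It is a convex combination
of $n$ vertices satisfying $e_i\cdot w=d$. Lemma \ref{lem:planes} with
$y=rw$ gives $\sqrt{1-d^2}-\eps d\le1-\eps$, that is,
\begin{equation}\label{eq:epsd}
\eps\le\frac{1-\sqrt{1-d^2}}{1-d}.
\end{equation}

The matrix $M=\sum\alpha_ie_i\otimes e_i$ has trace $1$; let $m^2$ be its
largest eigenvalue. The first part of \eqref{eq:m} follows from the
Cauchy--Schwarz inequality. The square matrix with rows
$\sqrt{\alpha_i}\,(1,M^{-1/2}e_i)$ has orthonormal columns, hence
orthonormal rows. Thus $e_j\cdot M^{-1}e_i=-1$ for $j\ne i$, and the
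hyperplane of the facet opposite $e_i$ is at distance $|M^{-1}e_i|^{-1}$
from the origin. It follows that
$$\frac1{d^2}\ge\sum\alpha_i|M^{-1}e_i|^2=\operatorname{tr}M^{-1}
\ge\frac1{m^2}+\frac{(n-1)^2}{1-m^2}\ge n^2.$$
So $d\le1/3$, and \eqref{eq:epsd} yields $\eps\le\frac32-\sqrt2<0.086$ and
\[\frac{(n-1)^2\eps}{1-m^2}\le\eps\Big(\frac1{d^2}-1\Big)
\le\frac{1+d}{1+\sqrt{1-d^2}}\le\frac4{3+2\sqrt2}<\frac1{1.45}.\qedhere\]
\end{proof}

From now on $\ell=1.56\,\eps^{3/2}$. Note that $2\ell<\eps$.

\begin{lem}\label{lem:central}
For every $\eta\in\Sp$ we have $\rho(\eta)+\rho(-\eta)\ge2(1-\ell)$.
\end{lem}

\begin{proof}
Put $\rho_\pm=\rho(\pm\eta)$ and suppose that
$L=\frac12(\rho_++\rho_-)<1-\ell$. Choose outer normals $N_\pm$ at
$\pm\rho_\pm\eta$, scaled so that $N_\pm\cdot\eta=\pm1$. Write
$N_++N_-=2\tau w$, with $\tau\ge0$ and a unit vector $w\perp\eta$. From
$\rho_\pm=h_E(N_\pm)\ge r|N_\pm|$ we get $L\ge r\sqrt{1+\tau^2}$. If
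$\tau^2\ge2\eps$, then $L\ge1-3\eps^2\ge1-\ell$. Hence $\tau^2<2\eps$.

Let $p=1.1\eps$ and $d_\pm=\rho_\pm+p\,w\cdot N_\pm$. Since $p\tau\le\ell$,
we have $d_++d_-<2$. Since $\pm\sqrt{r^2-p^2}\,\eta-pw\in E$, we have
$d_\pm\ge\sqrt{r^2-p^2}\ge r-p^2/r$. Therefore $b=\frac12(d_+-d_-)$
satisfies
$$1\pm b>d_\pm,\qquad |b|\le\eps+p^2/r\le1.12\eps.$$
By the second inequality, $y=b\eta+(1-p)w$ lies in $B_r$. By the first, the
points $(b\pm1)\eta-pw$ of $\Delta(y-w,w)$ have scalar product with $N_\pm$
larger than $\rho_\pm$. This contradicts Lemma \ref{lem:planes}.
\end{proof}

Thus the chords through the origin lose at most $O(\eps^{3/2})$ with respect
to the unit ball. Opposite a contact normal, on the other hand, there is a
gain of order $\eps$.

\begin{lem}\label{lem:gain}
There is a function $g\ge0$ with $\int_0^1g\le2.63\,\eps^2$ for which the
following holds. If $-\zeta$ is a contact normal, $\eta\perp\zeta$ is a unit
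vector and $0<z\le1$, then $z\zeta$ is an interior point of $E$, and the
endpoints $x_\pm=z\zeta\pm y_\pm\eta$, $y_\pm>0$, of the chord
$E\cap(z\zeta+\R\eta)$ satisfy
$$z\Big(\frac{|x_+|+|x_-|}2-1\Big)\ge\eps z^2-g(z).$$
\end{lem}

\begin{proof}
By Lemma \ref{lem:central}, $\rho(\zeta)\ge2-2\ell-r>1$, so $z\zeta$ is
interior. Define
$$g(z)=\begin{cases}\eps(z+z^2)&\text{if }z<\sqrt\eps,\\
\eps^2(1.19+1.625z+0.5z^3)&\text{if }z\ge\sqrt\eps.\end{cases}$$
Then $\eps^{-2}\int_0^1g\le\frac12+\frac13\sqrt\eps+1.19(1-\sqrt\eps)
+\frac{15}{16}<2.63$. For $z<\sqrt\eps$ the claim follows from
$|x_\pm|\ge r$. Let $z\ge\sqrt\eps$. We shall apply Lemma \ref{lem:planes}
to a tilted disc which contains the chord.

\textbf{Step 1.} We fix the parameters of the disc:
$$p=\tfrac32\eps,\qquad u=\sqrt{z^2-p^2},\qquad a=1-\frac{p^2+rz}{u}.$$
We have $u\ge(1-1.19\eps)z\ge0.897z$ and $p^2/z\le0.66\eps$. Hence
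$r\le1-a\le(1-0.34\eps)/(1-1.19\eps)\le1+\eps$, that is, $|a|\le\eps$.
Since $z+r\ge1$ and $z/u\ge1+\eps^2/z^2$, we also have
\begin{equation}\label{eq:ua}
u-a=(z+r)\frac zu-1\ge z-\eps+\frac{\eps^2}{z^2}\ge\sqrt\eps,
\end{equation}
the last function being increasing for $z\ge\sqrt\eps$. Put
$$Q=z^2-(u-a)^2=2\eps z-2(z-u)-p^2-a^2.$$
From $p^2\le2(z-u)\le2.38\eps^2/z$ we obtain
$$-1.34\eps z\le2\eps z-2.38\eps^2/z-3.25\eps^2\le Q\le2\eps z-2p^2.$$
So $\Lambda=\sqrt{1+Q}$ satisfies $|\Lambda-1|\le\eps z$ and
$\Lambda\le1+\eps-p^2\le1.07$. Moreover
$$z(\Lambda-1)=\tfrac z2\big(Q-(\Lambda-1)^2\big)\ge\eps z^2-g(z).$$
It remains to rule out $|x_+|+|x_-|<2\Lambda$, which we now assume.

\textbf{Step 2.} We locate the chord. Let $k=\max\{r,z\}$. As
$|x_\pm|\ge k$, we have $\Lambda>k$. Put
$s=\sqrt{\Lambda^2-z^2}=\sqrt{1-(u-a)^2}$. By the convexity of
$y\mapsto\sqrt{y^2+z^2}$ we have $y_++y_-<2s$. Say $y_+\ge y_-$. Then
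\begin{align*}
y_+-s&<\sqrt{(2\Lambda-k)^2-z^2}-\sqrt{\Lambda^2-z^2}\\
&\le\sqrt{\Lambda-k}\,\big(2\sqrt\Lambda-\sqrt{\Lambda+k}\big)
<\tfrac23\sqrt{\Lambda-k}.
\end{align*}
In the second inequality we increased $z$ to $k$, and in the third we used
$\Lambda\le1.07$ and $k\ge0.914$. Hence there is $b\ge0$ with
$$y_\pm<s\pm b,\qquad b^2<\tfrac49(2\eps-p^2)=\tfrac89\eps-\eps^2.$$
Since $\frac54\eps<\frac19$, it follows that
\begin{equation}\label{eq:apex}
(1-p)^2+a^2+b^2<r^2.
\end{equation}

\textbf{Step 3.} Choose outer normals $N_\pm$ at $x_\pm$ with
$N_\pm\cdot\eta=\pm1$. As $n\ge3$, we can write
$N_++N_-=\tau_1\xi+\tau_2\zeta$, where $\tau_1\ge0$ and $\xi$ is a unit
vector orthogonal to $\eta$ and $\zeta$. By Lemma \ref{lem:central} and
\eqref{eq:ua},
$$y_++y_-+z\tau_2=h_E(N_+)+h_E(N_-)\ge2-2\ell>2\sqrt{1-\eps}\ge2s,$$
so $\tau_2>0$. Consider the orthonormal vectors $w=(u\xi-p\zeta)/z$ and
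$v=(p\xi+u\zeta)/z$. Then
$$N_++N_-+\Big(\tau_2+\frac{p\tau_1}u\Big)(-\zeta)=\frac{z\tau_1}u\,w,$$
so Lemma \ref{lem:planes} applies to $N_+$, $N_-$, $-\zeta$ and $w$.

Let $c=b\eta+av-pw$. By \eqref{eq:apex}, $y=c+w$ is interior to $B_r$. The
disc $\Delta(c,w)$ contains the points
$c+(u-a)v\pm s\eta=z\zeta+(b\pm s)\eta$, which lie strictly beyond the
supporting hyperplanes with normals $N_\pm$. It also contains $c-v$, and
$(c-v)\cdot(-\zeta)=r=h_E(-\zeta)$. After a small translation in direction
$-\zeta$, the disc crosses all three hyperplanes while $y$ stays in $E$.
This is a contradiction.
\end{proof}

The last lemma is needed only for nonconvex sets. Below, $C$ denotes
absolute constants, and a prime denotes an independent copy.

\begin{lem}\label{lem:moment}
Let $n\ge5$, and let $(\theta,c,\nu)$ be a random element of
$\Sp\times\R^n\times\Sp$ such that $\theta$ has law $\sigma$ and
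$\beta=|\nu-\theta|\le1/16$. If a compact set $F$ contains $S(c-\nu,\nu)$
with probability $q\ge1/2$, then
$$(q-\Ex\beta^2)^2\,\omega_n\le|F|\Big(1+C\,\Ex\beta^2
-\tfrac12\Ex\big[1-\gamma(c-c')\big]\Big),$$
where $\gamma(y)=e^{-n|y|^2/40}$.
\end{lem}

\begin{proof}
\textbf{Step 1.} We condition on the two triples, and suppose
$\nu'\ne\pm\nu$. Let $Y$ be a random point of $\Delta(c,\nu)$ with density
$a_n|x-c|$, where $a_n=n/((n-1)\omega_{n-1})\le3/\omega_n$. By a linear
change of variables, the density of $Y-Y'$ at $v$ is
$$\frac{a_n^2}{\sin\angle(\nu,\nu')}
\int_{\Delta(c,\nu)\cap\Delta(c'+v,\nu')}|x-c|\,|x-c'-v|\,
d\mathcal H^{n-2}.$$
Let $o$ be the midpoint of $c$ and $c'+v$, and $2b$ their distance. The
number $|x-o|^2+b^2$ is the mean of $|x-c|^2$ and $|x-c'-v|^2$. So it bounds
the integrand, and is at most $1$ on the domain. The domain lies in an
$(n-2)$-plane, at some distance $d$ from $o$. If it is not empty, then
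$b_1=\sqrt{b^2+d^2}\le1$, and in polar coordinates the integral is at most
$$(n-2)\omega_{n-2}\int_{b_1}^1t^3(t^2-b_1^2)^{\frac{n-4}2}dt
\le\frac{(n-2)\omega_{n-2}}n(1-b^2)^{\frac{n-4}2}.$$
The density is therefore at most $\omega_n^{-1}K(\nu,\nu')\gamma(c-c'-v)$,
where
$$K(\nu,\nu')=\frac{\kappa_n}{\sin\angle(\nu,\nu')},\qquad
\kappa_n=\frac{\int_0^\pi\sin^{n-2}t\,dt}{\int_0^\pi\sin^{n-3}t\,dt}
\in[\tfrac12,1].$$
Observe that $\int K(\nu,\cdot)\,d\sigma=1$ for every $\nu$.

\textbf{Step 2.} To deal with the singularity of $K$, let $X=Y-\tau\nu$,
with $\tau$ uniform in $[0,\beta^2/n]$. If $|Y-c|\le1-\beta^2/n$, then
$X\in S(c-\nu,\nu)$. Hence $\mathbb P(X\in F)\ge q-\Ex\beta^2$. Put
$\bar\beta=\max\{\beta,\beta'\}$. Given the triples, $\omega_n$ times the
density of $X-X'$ at $v$ is bounded by each of
\begin{equation}\label{eq:two}
3n/\bar\beta^2\qquad\text{and}\qquad
K(\nu,\nu')\big(\gamma(c-c'-v)+2\bar\beta^2\big).
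\end{equation}
Indeed, the first is a bound for $X$ or for $X'$ alone, and the second
follows from Step 1 because $\gamma$ is $n$-Lipschitz.

Let $s=\sin\angle(\theta,\theta')$ and $A=\{s\le8\bar\beta\}$. Given either
triple, $s\le t$ has probability at most $t^{n-1}$. Since $8\beta\le1/2$
and $n\ge5$, this implies
\begin{equation}\label{eq:near}
\Ex\big[\mathbf 1_A(n\bar\beta^{-2}+s^{-1})\big]
+\Ex\big[\bar\beta^2s^{-3}\big]\le C\,\Ex\beta^2.
\end{equation}
Outside $A$, move $\theta$ to $\nu$ and $\theta'$ to $\nu'$ along geodesics.
The sine of the angle stays above $s/2$, so $K\le2/s$ and the mixed second
derivative of $K$ is bounded by $Cs^{-3}$. Thus
$$K(\nu,\nu')\le K(\nu,\theta')+K(\theta,\nu')-K(\theta,\theta')
+C\bar\beta^2s^{-3}.$$
Each of the first three terms on the right has mean $1$, so by
\eqref{eq:near} we get
$\Ex[\mathbf 1_{A^c}K(\nu,\nu')]\le1+C\,\Ex\beta^2$. Now use the first bound
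in \eqref{eq:two} on $A$ and the second one outside $A$, together with
$K\gamma\le K-\frac12(1-\gamma)$ and \eqref{eq:near}. We find that the
unconditional density of $X-X'$ at $v$ is at most
$$\omega_n^{-1}\Big(1+C\,\Ex\beta^2
-\tfrac12\Ex\big[1-\gamma(c-c'-v)\big]\Big).$$
Finally, let $\phi$ be an even mollifier supported in $B_t$, and $f$ its
convolution with the law of $X$. By the Cauchy--Schwarz inequality,
$$\mathbb P(X\in F)^2\le|F+B_t|\int f^2=|F+B_t|\;\Ex(\phi*\phi)(X-X').$$
We conclude by letting $t\to0$.
\end{proof}

We can now answer the question of the introduction.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[a)] Let $n\ge3$. Then $\mathcal K_R^1$ is empty for $R>\sqrt2$ and
consists of the unit balls for $R=\sqrt2$. More precisely, every convex
admissible set with inradius $r$ satisfies
\begin{equation}\label{eq:main}
|E|\ge\omega_n\Big(1+\frac{|1-r|}{40}\Big).
\end{equation}
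\item[b)] There is $n_0$ such that, for $n\ge n_0$, the class
$\mathcal C_R^1$ is empty for $R>\sqrt2$ and consists of the unit balls for
$R=\sqrt2$.
\item[c)] For $n=2$, the regular pentagon of area $\pi$ belongs to
$\mathcal K_R^1$ with
$$R=\frac{1-\sin18^\circ}{\sin27^\circ}\sqrt{\frac{\pi}{5\tan36^\circ}}
=1.4154\ldots>\sqrt2.$$
\end{enumerate}
\end{thm}

\begin{proof}[Proof of a)]
By scaling it suffices to prove \eqref{eq:main}, which is obvious if
$r\ge1$. Let $r=1-\eps<1$, and keep the notation of the lemmas.

\textbf{Step 1.} We integrate the estimate of Lemma \ref{lem:gain}. Let
$-\zeta$ be a contact normal and $\mu=\int|\theta\cdot\zeta|\,d\sigma$.
Under $\sigma$, the variable $z=|\theta\cdot\zeta|$ has second moment $1/n$
and density
$$f(z)=(n-1)\mu\,(1-z^2)^{(n-3)/2},\qquad0\le z\le1.$$
Since $f$ is nonincreasing, $\mu\le1/2$. Put
$\Phi_z(t)=\int_z^t(s^2-z^2)^{(n-3)/2}ds$, and denote by
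$\langle\cdot\rangle$ the mean over unit vectors $\eta\perp\zeta$. In
cylindrical coordinates around $\zeta$,
\begin{align*}
2\int(\theta\cdot\zeta)_+\,\rho^n\,d\sigma
&=\frac2{\omega_n}\int_E\frac{(x\cdot\zeta)_+}{|x|}\,dx\\
&\ge n(n-1)\mu\int_0^1z\,
\Big\langle\frac{\Phi_z(|x_+|)+\Phi_z(|x_-|)}2\Big\rangle\,dz,
\end{align*}
with equality if $E$ is replaced by $B_1$. As $n\ge3$, the function $\Phi_z$
is convex on $[z,\infty)$ and lies above its tangent at $1$. Hence
\begin{equation}\label{eq:gain}
2\int(\theta\cdot\zeta)_+(\rho^n-1)\,d\sigma
\ge n\int_0^1(\eps z^2-g)f\,dz\ge\eps-2.63\,n(n-1)\mu\eps^2.
\end{equation}

\textbf{Step 2.} With $e_i$, $\alpha_i$, $m$ as in Lemma
\ref{lem:inradius}, let
$$W(\theta)=2\sum\alpha_i(-\theta\cdot e_i)_+
=\sum\alpha_i|\theta\cdot e_i|.$$
The function $m-W$ is even and nonnegative, with mean $m-\mu$. So Lemma
\ref{lem:central} and $\rho^n-1\ge n(\rho-1)$ give
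$\int(m-W)(\rho^n-1)\,d\sigma\ge-n\ell(m-\mu)$. We add to this the
inequalities \eqref{eq:gain} for $\zeta=-e_i$, with weights $\alpha_i$.
Writing $t=(n-1)\sqrt\eps$, we obtain
$$m\Big(\frac{|E|}{\omega_n}-1\Big)\ge\eps\Big(1-\frac{nT}{n-1}\Big),
\qquad T=1.56\,tm+\mu t(2.63t-1.56).$$
By \eqref{eq:m}, $m^2+1.45t^2\le1$. If $2.63t\le1.56$, then
$T\le0.78/\sqrt{1.45}<0.648$. This covers $n=3$, since then
$t<2\sqrt{0.086}<0.587$. Otherwise $n\ge4$, and from $\mu\le\frac12$ and
$m\le m^2+\frac14\le1.25-1.45t^2$ we get
$$T\le1.17t+1.315t^2-2.262t^3<0.7$$
(the maximum of the cubic for $t\geq0$ is $0.694\ldots$). In both cases
$nT/(n-1)<39/40$. As $m\le1$, \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of b)]
Let $n$ be large and let $E$ be admissible with $|E|\le\omega_n$. We must
show that $E$ is a unit ball. For $x\in\partial E$ let
$\Sigma(x)=\{\nu:S(x,\nu)\subset E\}$. The graph of $\Sigma$ is compact, so
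all the choices below can be made measurably. Let
$Z=\{x+\nu:x\in\partial E,\ \nu\in\Sigma(x)\}$ and $\delta=n^{-1/4}$.

\textbf{Step 1.} We show that $\operatorname{diam}Z\le d_n$, where $d_n$
depends only on $n$ and tends to $0$.

Each sector has volume at least $\omega_{n-1}/n\ge\omega_n/(2n)$. By
\eqref{eq:incl}, two sectors whose points in $Z$ are at least $\delta$ apart
overlap in volume at most $\omega_ne^{-\sqrt n/8}$. The union of $3n$ such
sectors would have volume larger than $\omega_n$. Hence $Z$ is covered by
fewer than $3n$ balls $B_\delta(c_j)$.

Take any point of $Z$ as origin, so that $S(-\nu_0,\nu_0)\subset E$ for some
$\nu_0$. Let $\Theta$ be the set of $\theta\in\Sp$ with
$|\theta\cdot\nu_0|\le\delta$ and $|\theta\cdot c_j|\le\delta|c_j|$ for all
$j$. By the standard bound for spherical caps,
$\sigma(\Theta)\ge1-6ne^{-\sqrt n/2}$. If $\theta\in\Theta$, then
$-(1-2\delta)\theta\in S(-\nu_0,\nu_0)$, so there is
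$x=-t\theta\in\partial E$ with $t\ge1-2\delta$. Choose $\nu\in\Sigma(x)$ and
put $c=x+\nu$. Then $|\theta\cdot c|\le\delta(2+|c|)$, and
$$1=|c+t\theta|^2\ge(1-\delta)|c|^2+(1-3\delta)t^2-2\delta.$$
Thus $|c|\le C\sqrt\delta$ and $|\nu-\theta|\le2|c|$. For
$\theta\notin\Theta$ put $c=0$ and $\nu=\theta$. Lemma \ref{lem:moment}
yields $|E\cap B_{1+C\sqrt\delta}|\ge\frac34\omega_n$.

Consequently, two balls of radius $1+C\sqrt\delta$ centered in $Z$ overlap
in volume at least $\omega_n/2$. The distance $d$ of their centers then
satisfies $(1+C\sqrt\delta)^2-d^2/4\ge2^{-2/n}$, which proves the claim.

\textbf{Step 2.} We show that for every $\theta\in\Sp$ there are
$x\in\partial E$ and $s\in[0,1]$ with
$s\theta\in\operatorname{conv}\Sigma(x)$.

Assume again $0\in Z$, so that $|x+\nu|\le d_n$ for $\nu\in\Sigma(x)$. Then
the origin is interior to $S(x,\nu)$, and the segment $[0,x)$ is interior to
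$E$. Hence $x\mapsto x/|x|$ is a homeomorphism of $\partial E$ onto $\Sp$.
We approximate $\Sigma$ in the manner of Cellina \cite{Ce}. Let $(\chi_i)$
be a partition of unity on $\partial E$ with supports of diameter at most
$1/k$, and let $V_k=\sum\chi_i\nu_i$, where $\nu_i\in\Sigma(x_i)$ for some
$x_i\in\operatorname{supp}\chi_i$. For large $k$ we have
$|V_k(x)+x|\le d_n+1/k<|x|$. So $V_k/|V_k|$ is homotopic to $-x/|x|$, and
therefore takes the value $\theta$. The claim follows as $k\to\infty$,
since the graph of $\Sigma$ is compact.

\textbf{Step 3.} Draw $\theta$ according to $\sigma$, and take $x$, $s$ as
in Step 2. Then draw $\nu\in\Sigma(x)$ with conditional mean $s\theta$, and
put $c=x+\nu$. As $\operatorname{diam}\Sigma(x)\le d_n$, we have
$\beta=|\nu-\theta|\le2d_n$. The conditional variance of $c$ is $1-s^2$, so
$$\Ex\beta^2=2\,\Ex(1-s)\le2\,\Ex(1-s^2)\le\Ex|c-c'|^2.$$
Lemma \ref{lem:moment} with $F=E$ and $q=1$ now gives
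$\Ex[1-\gamma(c-c')]\le C\,\Ex|c-c'|^2$. On the other hand
$$1-\gamma(c-c')\ge\tfrac12\min\{d_n^{-2},n/40\}\,|c-c'|^2.$$
For large $n$ it follows that $c$ is almost surely constant and
$\nu=\theta$. So $E$ contains $\Delta(c,\theta)$ for almost every $\theta$,
and hence contains $B_1(c)$. A sector with vertex outside $B_1(c)$ would add
volume, so $E=B_1(c)$.
\end{proof}

\begin{proof}[Proof of c)]
Take the regular pentagon centered at the origin, with inradius $1$ and
outer normals at the angles $-90^\circ$, $-18^\circ$, $54^\circ$,
$126^\circ$, $198^\circ$. Its area is $5\tan36^\circ$. We check the cone
condition with radius $L=(1-\sin18^\circ)/\sin27^\circ=1.5220\ldots$ By
symmetry it is enough to consider $x=(t\tan36^\circ,-1)$ with $0\le t\le1$.
Define $\varphi\in[27^\circ,66^\circ]$ by $\sin\varphi=(1+t)\sin27^\circ$,
and take the sector with vertex $x$ and directions between
$18^\circ+\varphi$ and $108^\circ+\varphi$.

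This sector lies above the bottom side. The side with normal $126^\circ$ is
at distance more than $1.8$ from $x$. The side with normal $198^\circ$ is at
distance $(1+t)L\sin27^\circ=L\sin\varphi$, exactly the extent of the sector
in that direction. The side with normal $-18^\circ$ is at distance
$$(1-t)L\sin27^\circ=L(2\sin27^\circ-\sin\varphi)
\ge L\sin(54^\circ-\varphi),$$
so it is not crossed either. The side with normal $54^\circ$ is at distance
at least $1.809-0.428t$, which exceeds $L$ if $t\le\frac12$. If $t>\frac12$,
then $\varphi>36^\circ$ and the extent of the sector is
$L\cos(\varphi-36^\circ)$. This is less than $1.809-0.428t$, because
\[L\cos(\varphi-36^\circ)+0.428(1+t)\le1.232\cos\varphi+1.838\sin\varphi
<2.22.\qedhere\]
\end{proof}

\begin{cor}\label{cor:delta}
Let $n=2$ or $n\ge n_0$, and suppose that $r_0=R/\sqrt2$ satisfies
$r_0^n\le1/2$. The largest $\delta_R$ for which Theorem \ref{thm:FGP} holds
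is
$$\delta_R^*=r_0^{\,n-1}+(1-r_0^n)^{\frac{n-1}n}-1.$$
\end{cor}

\begin{proof}
Two distant balls with radii $r_0$ and $(1-r_0^n)^{1/n}$ form a set in
$\mathcal C_R^1$ with deficit $\delta_R^*$ and arbitrarily large
$\lambda_{\mathcal H}$. So no larger threshold is possible.

Let $E\in\mathcal C_R^1$ be connected. Every hyperplane orthogonal to a
diameter of $E$ and meeting it contains a point of $\partial E$. Counting
disjoint sectors, we see that $\operatorname{diam}E$, and hence
$\lambda_{\mathcal H}(E)$, is bounded in terms of $R$ and $n$. Together with
Theorem \ref{thm:FGP}, this gives \eqref{eq:FGP} for all connected sets,
with a larger constant.

It remains to show that $D(E)\ge\delta_R^*$ if $E$ is disconnected. Each
component contains a sector. So there are finitely many components, at
positive mutual distances, and each satisfies the cone condition with radius
$R$. Let $F$ be one of them with $|F|=\omega_na^n\le\omega_n/2$. We claim
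that $P(F)\ge P(B_{r_0})$. For $n\ge n_0$ this follows from Theorem
\ref{thm:main}\,b) and the isoperimetric inequality.

For $n=2$, project $F$ onto an interval $I$ of a line with direction $e$.
Every point of $I$ is the projection of the vertex of a sector contained in
$F$. Since the projection of a sector has length at least $R$, all but
finitely many points of $I$ are projections of interior points of $F$. By
\eqref{eq:incl}, a sector with axis $\nu$ extends at least
$r_0\big(|\nu\cdot e|+\sqrt{1-(\nu\cdot e)^2}\big)\ge r_0$ from its vertex
in one of the directions $\pm e$. Applied at the midpoint of $I$, this gives
$|I|\ge2r_0$. Crofton's formula then yields $P(F)\ge2\pi r_0$.

In both cases, by the isoperimetric inequality and $a^n\le1/2$,
\[D(E)\ge\max\{a,r_0\}^{n-1}+(1-a^n)^{\frac{n-1}n}-1\ge\delta_R^*.\qedhere\]
\end{proof}

\begin{rem}
We have not computed $n_0$, and we do not know whether part b) holds for all
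$n\ge3$. Nor do we claim that the pentagon is optimal. By the width estimate
just proved and P\'al's bound $|E|\ge\operatorname{width}(E)^2/\sqrt3$, the
supremum of the radii $R$ for which the planar class $\mathcal K_R^1$ is
nonempty lies between $1.4154$ and $(\sqrt3\,\pi/2)^{1/2}<1.65$.
\end{rem}

\end{document}
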